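# Loadings and Precision Adjustment in Sparse CCA: A Phase Transition in the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical directions can be estimated without estimating the marginal covariances. We study two quantities that do depend on these nuisance parameters: the canonical loadings, and the precision adjustment term in the CAPIT error bound of Chen, Gao, Ren and Zhou. The setting is their Gaussian single canonical pair model, with $s$-sparse directions and a correlation bounded away from 0 and 1. The precision matrices have effective row sparsity $d$, smallest eigenvalue at least $1/W$ and matrix $l_1$ norm at most $1/w$. Suppose that $s\le d^2\le cp$, that $d^2\log p\le n^{1-\delta}$, and that the row sparsity radius exceeds a constant. We show that both minimax rates are $s^{\gamma}d^{2-2\gamma}/n$, up to logarithmic factors. The exponent $\gamma$ equals $1/2$ when $1<W/w\le 9$, and decreases to zero along an explicit curve beyond 9. The rate for the loadings is attained in polynomial time when $s^2\log p\le cn$.

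## 1 Introduction

When two large sets of variables are measured on the same subjects, canonical correlation analysis (CCA) summarizes their dependence by one linear combination from each set. Two vectors describe such a combination. The direction lists its coefficients. The loading lists its covariances with the original variables, and is the vector needed to interpret the combination or to predict one set from the other.

Chen et al. (2013) introduced the single canonical pair model, in which
$$\Sigma_{12}=\lambda\,\Sigma_1\theta\eta^T\Sigma_2. \tag{1}$$
The directions $\theta,\eta$ are sparse, and the loadings are $\Sigma_1\theta$ and $\Sigma_2\eta$. Their CAPIT procedure multiplies the data by estimated precision matrices and then thresholds iteratively. For $s$-sparse directions, their Theorem 4.1 bounds its squared error by a constant times
$$\frac{s\log p}{n}+\|(\hat\Omega_1\Sigma_1-I)\theta\|^2\vee\|(\hat\Omega_2\Sigma_2-I)\eta\|^2. \tag{2}$$
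We call the second summand the *adjustment term*. For precision matrices with effective row sparsity $d$, they bound it through the spectral norm by $d^2\log p/n$. This gives optimality when $d^2\lesssim s$.

Gao et al. (2015, 2017) later showed that the directions can be estimated at rate $s\log p/n$ without sparsity of the precision matrices. This does not give the loadings, because $\Sigma_1$ is unknown and typically dense. Nor does it say how small the adjustment term can be made, a question that remains relevant to methods that use estimated precision matrices, such as that of Laha and Mukherjee (2023). The standard bound for both quantities comes from the spectral norm, for which $d^2\log p/n$ is minimax (Cai et al., 2016). We know of no earlier minimax result for either quantity when $d^2\gg s$.

We determine both rates in this regime, up to logarithmic factors. The class of Chen et al. requires $\lambda_{\min}(\Omega_i)\ge 1/W$ and $\|\Omega_i\|_{l_1}\le 1/w$. Such constants usually affect only the constant in a rate, but here they determine its exponent. Assume that $s\le d^2\le cp$, that $d^2\log p\le n^{1-\delta}$, and that the row sparsity radius exceeds a constant. Then the rate is
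$$\frac{s^{\gamma}d^{2-2\gamma}}{n}, \tag{3}$$
where $\gamma=1/2$ if $1<W/w\le 9$, and otherwise $\gamma\in(0,1/2)$ solves
$$\frac Ww=1+\min_{u>0}\frac{\cosh^2u}{\sinh^2(\gamma u)}. \tag{4}$$
Thus the spectral norm bound can be improved by the factor $(d^2/s)^\gamma$, and by no higher power of $d^2/s$.

The transition has a simple explanation. Undetectable entries of the precision matrix cost about $d\sqrt K/n$ along a unit vector spread evenly over $K\le d^2$ coordinates. A tree-like graph can carry a share $(s/K)^\gamma$ of the squared norm of $\Sigma_1\theta$ to $K$ coordinates. When $W/w<9$, this share decays too quickly to matter. When $W/w>9$, the faint tail of the loading at $K\asymp d^2$ dominates the error.

A closely related question in analysis is whether an operator that is invertible on $l_2$ remains invertible on $l_q$. On trees the answer depends on $q$ (Figà-Talamanca and Picardello, 1983), and a bounded $l_1$ norm is not enough to guarantee it (Tessera, 2011). Proposition 2.1 gives the range of $q$ that we need. Its proof is a two-point inequality of Stroock–Varopoulos type, in the spirit of Liskevich and Perelmuter (1995).

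We also use several statistical ideas from earlier work. Our constraints have the form used by Cai and Liu (2011), and correcting a pilot estimator by a term of small $l_1$ norm is familiar from transfer learning (Bastani, 2021). The lower bound combines Assouad's and Le Cam's arguments as in Cai and Zhou (2012). The factor $\sqrt K$ comes from the elbow for sparse linear functionals (Cai and Low, 2004; Collier et al., 2017).

The paper makes three contributions. It gives a multiscale estimator attaining (3), and it proves a matching lower bound, both up to logarithmic factors. It also gives a reduction from sparse PCA, which indicates that estimating the precision matrix before the direction has a computational cost. Section 2 presents the model, Section 3 the procedures and Section 4 the results. Section 5 proves the upper bounds, and the remaining proofs are in the Appendix.

### 1.1 Notations

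We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{l_1}=\max_j\sum_i|a_{ij}|$. The operator norm on $l_q$ is $\|A\|_{q\to q}$. For symmetric $A$ it is at most $\|A\|_{l_1}$. The Euclidean norm of the $h$ largest coordinates of $x$ in magnitude is $\|x\|_{(h)}$, and $1_T$ is the indicator vector of a set $T$.

The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $w,W,q_0,\delta,\lambda_\pm$ introduced below. All statements are for sufficiently large $n$ and $p$.

## 2 The Sparse CCA Model with Sparse Precision Matrices

Fix $0<w<W$ and $q_0\in[0,1)$, and put $\kappa=W/w$. For $s_0\ge1$, let $\mathcal G$ be the set of symmetric $p\times p$ matrices $\Omega$ with
$$\lambda_{\min}(\Omega)\ge W^{-1},\qquad \|\Omega\|_{l_1}\le w^{-1},\qquad |\omega_{j(k)}|^{q_0}\le s_0/k\ \text{ for all } j,k.$$
Here $\omega_{j(k)}$ is the $k$-th largest entry of row $j$ in magnitude. For $q_0=0$, the last condition means that each row has at most $s_0$ nonzero entries. This is the class in Section 4.2 of Chen et al. (2013). The eigenvalues of $\Sigma=\Omega^{-1}$ lie in $[w,W]$. The noise level and the effective row sparsity are
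$$\epsilon=\sqrt{\frac{\log p}{n}},\qquad d=s_0\,\epsilon^{-q_0}.$$

Fix $0<\lambda_-<\lambda_+<1$. Let $\mathcal F$ be the set of centered Gaussian laws of $(X,Y)\in\mathbb R^p\times\mathbb R^p$ that satisfy (1) with
$$\Sigma_1^{-1},\Sigma_2^{-1}\in\mathcal G,\qquad \theta^T\Sigma_1\theta=\eta^T\Sigma_2\eta=1,\qquad \|\theta\|_0\vee\|\eta\|_0\le s,\qquad \lambda\in[\lambda_-,\lambda_+].$$
We observe $n$ independent copies of $(X,Y)$.

For $g\in(0,1)$ define
$$\Phi(g)=\min_{u>0}\frac{\cosh^2u}{\sinh^2(gu)}.$$
The ratio diverges as $u\to0$ and as $u\to\infty$, locally uniformly in $g$. Hence the minimum is attained and $\Phi$ is continuous. Convexity of $\sinh$ gives
$$\Phi(g)\ge (g'/g)^2\,\Phi(g')\qquad\text{for } g<g', \tag{5}$$
so $\Phi$ is strictly decreasing and diverges at zero. Substituting $x=\sinh(u/2)$ gives $\Phi(1/2)=\min_x(1+2x^2)^2/x^2=8$. Therefore (4) has a unique root $\gamma\in(0,1/2)$ for every $\kappa>9$. We set $\gamma=1/2$ for $\kappa\le9$.

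The next proposition shows how much sparsity a loading inherits from its direction.

**Proposition 2.1.** *Let $\Omega$ be symmetric, with $\lambda_{\min}(\Omega)\ge1/W$ and $\|\Omega\|_{l_1}\le1/w$. Let $g\in(0,1)$ and $q=2/(1+g)$. If $\kappa<1+\Phi(g)$, then*
$$\|\Omega^{-1}\|_{q\to q}\le\frac{W\,\Phi(g)}{1+\Phi(g)-\kappa}.$$

*Proof.* Write $\Phi=\Phi(g)$. Given $x$, put $f_i=\operatorname{sgn}(x_i)|x_i|^{q/2}$ and $y_i=\operatorname{sgn}(x_i)|x_i|^{q-1}$. Then $|x_i|=|f_i|^{1+g}$ and $|y_i|=|f_i|^{1-g}$. We claim that
$$\Big|(1+\Phi)f_if_j-\Phi\,\frac{x_iy_j+x_jy_i}{2}\Big|\le\frac{f_i^2+f_j^2}{2}. \tag{6}$$
This is clear if $x_ix_j=0$. Otherwise write $|f_i/f_j|=e^{2u}$. The left side is $|f_if_j|\,|1-2\Phi\sinh^2(gu)|$, and the right side is $|f_if_j|\cosh 2u$. The claim follows from
$$1\ge1-2\Phi\sinh^2(gu)\ge1-2\cosh^2u=-\cosh2u.$$

Multiply the expression inside the absolute value in (6) by $\omega_{ij}$ and sum over $i,j$. This gives
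$$(1+\Phi)f^T\Omega f-\Phi\,y^T\Omega x\le\|f\|^2/w.$$
Since $\|f\|^2=\|x\|_q^q$, we obtain $\Phi\,y^T\Omega x\ge W^{-1}(1+\Phi-\kappa)\|x\|_q^q$. Hölder's inequality, $y^T\Omega x\le\|x\|_q^{q-1}\|\Omega x\|_q$, completes the proof. ∎

For $\kappa>9$ the proposition covers every $g<\gamma$. The matrices in Step 1 of Appendix B show that no dimension-free bound holds for $g>\gamma$.

## 3 Methodology

Entrywise thresholding discards many small entries of $\Omega$, and their effects can add up along $\Sigma\theta$. We correct a thresholded estimator so that it also fits the data along this vector. Each scale of $\Sigma\theta$ receives its own constraint, so that noise from the large coordinates does not mask errors on the small ones.

### 3.1 Multiscale Correction

Let $R=\lceil1/\delta\rceil$, with $\delta$ from Assumption A below. Split a sample from $N(0,\Sigma)$ into $R+1$ equal batches, with sample covariance matrices $S_0,\dots,S_R$.

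**Algorithm 1 (multiscale correction).**

*Input:* a finite set $\Theta$ of $s$-sparse unit vectors, an integer $1\le h\le s$ with $|\Theta|\le(5p)^h$, and an initializer $\hat\Omega^{(0)}$ computed from $S_0$.

For $j=1,\dots,R$:

1. For each $\theta\in\Theta$, compute $v=(\hat\Omega^{(j-1)})^{-1}\theta$ and rank its coordinates by magnitude. Write $v=\sum_{l\ge0}v^{(l)}$, where $v^{(0)}$ keeps the $s$ largest coordinates and $v^{(l)}$ keeps the ranks in $(2^{l-1}s,2^ls]$.
2. Let $\hat\Omega^{(j)}$ minimize $\|A-\hat\Omega^{(0)}\|_{l_1}$ over symmetric matrices $A$, subject to
$$\|S_jAv^{(l)}-v^{(l)}\|_{(h)}\le c_1\epsilon\sqrt h\,\|v^{(l)}\|\qquad\text{for all }\theta\in\Theta\text{ and all }l. \tag{7}$$

*Output:* $\hat\Omega=\hat\Omega^{(R)}$.

Here $c_1$ is a sufficiently large constant. A generalized inverse is used for singular matrices, and $\hat\Omega^{(j)}=\hat\Omega^{(0)}$ if (7) is infeasible. With high probability neither case occurs.

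**Remark 3.1.** For $h=1$, each round is a linear program of polynomial size. The algorithm uses neither $d$ nor $\gamma$. Its tuning constants require only crude bounds on $w$ and $W$.

### 3.2 Initialization by Thresholding

Compute the CLIME estimator of Cai et al. (2011). Its $j$-th column minimizes $\|b\|_1$ subject to $\|S_0b-e_j\|_\infty\le c_2\epsilon$, for a large constant $c_2$. Average this matrix with its transpose, and set to zero all entries of magnitude at most $4c_2\epsilon/w$. The result is $\hat\Omega^{(0)}$.

### 3.3 Loading Estimation

We use the following consequence of Theorems 3.1 and 4.2 of Gao et al. (2017). If $s\log p\le cn$, there are estimators such that, uniformly over $\mathcal F$ and with probability tending to one,
$$\min_\pm\|\hat\theta\mp\theta\|^2+\min_\pm\|\hat\eta\mp\eta\|^2\le Cs\epsilon^2. \tag{8}$$
If $s^2\log p\le cn$, they can be computed in polynomial time. Keeping only the $s$ largest coordinates at most doubles each distance, so we take $\hat\theta$ and $\hat\eta$ to be $s$-sparse.

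**Algorithm 2 (loadings).**

1. Compute $\hat\theta$ and $\hat\eta$ from the first half of the data.
2. On the second half, run Algorithm 1 for $X$ with $\Theta=\{\hat\theta/\|\hat\theta\|\}$ and $h=1$ to obtain $\hat\Omega_1$. Obtain $\hat\Omega_2$ in the same way from $Y$ and $\hat\eta$.
3. Let $\hat\lambda=\hat\theta^TS_{12}\hat\eta$, where $S_{12}$ is the sample cross-covariance of the second half.

*Output:* $\hat v_1=\hat\Omega_1^{-1}\hat\theta$, $\hat v_2=\hat\Omega_2^{-1}\hat\eta$ and $\tilde\Sigma_{12}=\hat\lambda\hat v_1\hat v_2^T$.

## 4 Statistical Properties and Optimality

### 4.1 Convergence Rates

**Assumption A (sparsity regime).** For a fixed $\delta\in(0,1)$,
$$1\le s\le d^2\qquad\text{and}\qquad d^2\epsilon^2\le n^{-\delta}.$$

The first condition is the complement of the regime in which Chen et al. prove optimality. The second is a polynomial form of the spectral norm consistency that they assume.

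**Loss function.** Loadings are compared through $L(a,b)^2=2\sin^2\angle(a,b)$. We write
$$\psi=\frac{s^\gamma d^{2-2\gamma}}{n},\qquad \ell=\begin{cases}\log p,&\kappa<9,\\ \log p\cdot\log^4(ed),&\kappa\ge9.\end{cases}$$

**Theorem 4.1.** *Under Assumption A, for every $\Omega\in\mathcal G$ and every fixed input $(\Theta,h)$, the output of Algorithm 1 satisfies*
$$\|\hat\Omega-\Omega\|_{l_1}\le Cd\epsilon\qquad\text{and}\qquad\max_{\theta\in\Theta}\|(\hat\Omega\Sigma-I)\theta\|^2\le C\psi\ell$$
*with probability $1-O(p^{-2})$.*

To cover all directions, take $h=s$. Let $\Theta$ contain a $1/2$-net, of size at most $5^s$, of the unit sphere on each support of size $s$. The supremum of $\|(\hat\Omega\Sigma-I)\theta\|$ over all $s$-sparse unit vectors is then at most twice its maximum over $\Theta$. Together with (2), this gives the following improvement of Corollary 4.1 of Chen et al.

**Corollary 4.1.** *Under Assumption A, Algorithm 1 with this net satisfies $\|(\hat\Omega\Sigma-I)\theta\|^2\le C\psi\ell$ simultaneously for all $s$-sparse unit vectors, with probability $1-O(p^{-2})$. If also $s^2\log p=o(n)$, then CAPIT with these precision estimators has squared error at most $C\psi\ell$ over $\mathcal F$, with probability $1-O(p^{-2})$.*

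**Theorem 4.2.** *Under Assumption A, uniformly over $\mathcal F$ and with probability tending to one, Algorithm 2 satisfies*
$$L(\hat v_1,\Sigma_1\theta)^2+L(\hat v_2,\Sigma_2\eta)^2+\|\tilde\Sigma_{12}-\Sigma_{12}\|_F^2\le C\psi\ell.$$
*It runs in polynomial time if $s^2\log p\le cn$.*

### 4.2 Minimax Lower Bound

**Assumption B (size of the class).** For a sufficiently large constant $C_0$, we have $s_0\ge C_0$ and $p\ge C_0d^2$.

**Theorem 4.3.** *Under Assumptions A and B,*
$$\inf_{\hat v}\ \sup_{P\in\mathcal F}\ P\Big(L(\hat v,\Sigma_1\theta)^2\ge c\psi\Big)\ge\frac1{16}.$$
*Moreover, for arbitrary matrix-valued estimators based on $n$ observations from $N(0,\Omega^{-1})$,*
$$\inf_{\hat\Omega}\ \sup_{\Omega\in\mathcal G}\ \sup_{\|\theta\|=1,\ \|\theta\|_0\le s}\ P_\Omega\Big(\|(\hat\Omega\Sigma-I)\theta\|^2\ge c\psi\Big)\ge\frac1{16}.$$

The matrix $\Sigma_{12}$ has rank one, and its nonzero singular value is bounded below. By Wedin's theorem, any estimator of it yields an estimator of the loading with loss of at most the same order. We conclude as follows.

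**Corollary 4.2.** *Under Assumptions A and B, the minimax rates in probability for the squared loss of the loadings, the squared Frobenius loss of $\Sigma_{12}$, and the adjustment term all lie between $c\psi$ and $C\psi\ell$.*

**Remark 4.1.** Let $q_0>0$, fix $s$ and $s_0\ge C_0$, and let $n\le p\le n^{O(1)}$. Up to logarithmic factors, the rate is $n^{-1+q_0(1-\gamma)}$, whereas the spectral norm gives $n^{-1+q_0}$. In this case $W/w$ changes the power of $n$.

**Remark 4.2.** Since $\psi=(s/n)(d^2/s)^{1-\gamma}$, no precision estimator makes the adjustment term $O(s\log p/n)$ once $d^2\gg s\log^2p$. Hence the optimality condition $d^2\lesssim s$ of Chen et al. cannot be relaxed by more than logarithmic factors through the bound (2). This is a statement about the adjustment term. We do not claim a lower bound on the error of the thresholded CAPIT output.

### 4.3 Computational Cost of Precision Adjustment

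The net in Corollary 4.1 has exponential size. A polynomial-time alternative is to run Algorithm 1 with sparsity level 1 and $\Theta=\{e_1,\dots,e_p\}$. For $\kappa<9$, the two bounds of Theorem 4.1 and the triangle inequality then give
$$\sup_{\|\theta\|=1,\ \|\theta\|_0\le s}\|(\hat\Omega\Sigma-I)\theta\|^2\le C\,d\,(s\wedge d)\,\epsilon^2. \tag{9}$$
This exceeds $d\sqrt s\,\epsilon^2$ by a factor of up to $\sqrt d$. The next theorem shows that a substantial improvement of (9) would yield a test for sparse PCA.

**Theorem 4.4.** *Let Assumptions A and B hold. Let $C\le\tau\le\sqrt d/C$, $k=\lfloor d\rfloor$ and $\beta=k\epsilon/\tau$. Suppose that an estimator $\hat\Omega$ has the following property: for each $\Omega\in\mathcal G$ there is an event $E$ of probability at least $0.95$ such that*
$$\sup_{\|\theta\|=1,\ \|\theta\|_0\le s}\mathbb E\big[\|(\hat\Omega\Sigma-I)\theta\|^2\,\mathbb I_E\big]\le c\,\frac{d\,(s\wedge d)\,\epsilon^2}{\tau^4}.$$
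*Then there is a test, based on $2n$ observations, of $N(0,I)$ against $N(0,I+\beta k^{-1}1_T1_T^T)$ with an unknown set $T$ of size $k$. It makes one call to $\hat\Omega$ and otherwise runs in polynomial time. Its type I error is $o(1)$ and its type II error is at most $0.1+o(1)$.*

For $p^c\le k\le p^{1/2-c}$, this testing problem is conjectured to have no polynomial-time solution once $\tau$ exceeds a suitable power of $\log p$. Reductions from planted clique support the conjecture (Berthet and Rigollet, 2013; Gao et al., 2017; Brennan and Bresler, 2019). If it holds, then in that range and for $\kappa<9$, the bound (9) is optimal among polynomial-time estimators up to logarithmic factors. We do not determine the polynomial-time rate of the adjustment term for $\kappa>9$ and growing $s$.

## 5 Proof of the Upper Bounds

### 5.1 Outline of Proof

The proof of Theorem 4.1 has three steps.

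1. The constraint (7) and the $l_1$ accuracy of the initializer control the error on each scale.
2. Proposition 2.1 controls the size of each scale, which lets us sum the errors.
3. The error from using $(\hat\Omega^{(j-1)})^{-1}\theta$ in place of $\Sigma\theta$ contracts in every round.

### 5.2 Preparatory Lemmas

The following lemmas hold under Assumption A and are proved in Appendix A. Write $\Delta_j=\hat\Omega^{(j)}-\Omega$.

**Lemma 5.1.** *With probability $1-O(p^{-2})$, $\|\Delta_0\|_{l_1}\le Cd\epsilon$.*

**Lemma 5.2.** *With probability $1-O(p^{-2})$, in every round $j$ the matrix $A=\Omega$ satisfies (7), and*
$$\|r\|^2\le C\big(r^TS_jr+\epsilon^2\|r\|_1^2\big)\qquad\text{for all } r\in\mathbb R^p. \tag{10}$$

**Lemma 5.3.** *On the events of Lemmas 5.1 and 5.2, $\|\Delta_j\|_{l_1}\le Cd\epsilon$ for all $j$. Moreover, every block $v^{(l)}$ of round $j$ with $2^ls\le d^2$ satisfies*
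$$\|\Delta_jv^{(l)}\|^2\le C\epsilon^2d\sqrt{2^ls}\,\|v^{(l)}\|^2.$$

### 5.3 Proof of Theorem 4.1

We work on the events of the lemmas. We first choose $g$, with $q=2/(1+g)$, and a number $G\ge1$ such that $\|\Sigma\|_{q\to q}\le G$.

- If $\kappa<9$, choose a fixed $g>1/2$ with $\kappa<1+\Phi(g)$. Proposition 2.1 gives $G\le C$.
- If $\kappa\ge9$, choose $g=\gamma\{1-1/(2\log(ed))\}$. Since $\kappa=1+\Phi(\gamma)$, Proposition 2.1 and (5) give $\|\Sigma\|_{q\to q}\le W/(1-g^2/\gamma^2)$. Thus $G\le C\log(ed)$.

In both cases $G\|\Delta_j\|_{l_1}\le Cn^{-\delta/2}\log n\to0$. A Neumann series therefore gives
$$\|(\hat\Omega^{(j)})^{-1}\|_{q\to q}\le2G,\qquad\|(\hat\Omega^{(j)})^{-1}\|\le2W.$$

Fix $\theta\in\Theta$ and a round $j$, and let $v=(\hat\Omega^{(j-1)})^{-1}\theta$. Then $\|v\|\le 2W$ and $\|v\|_q\le2Gs^{g/2}$. Coordinates of rank above $k$ have magnitude at most $k^{-1/q}\|v\|_q$, so their Euclidean norm is at most
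$$k^{-g/2}\|v\|_q\le2G(s/k)^{g/2}.$$
In particular, $\|v^{(l)}\|\le CG\,2^{-lg/2}$ for all $l\ge0$.

Let $l^*$ be the largest $l$ with $2^ls\le d^2$. Apply Lemma 5.3 to the blocks with $l\le l^*$, and apply $\|\Delta_j\|\le Cd\epsilon$ to the sum of the remaining blocks. This gives
$$\|\Delta_jv\|\le CG\epsilon\Big\{d^{1/2}s^{1/4}\sum_{l=0}^{l^*}2^{l(1/4-g/2)}+d\,(s/d^2)^{g/2}\Big\}.$$
If $\kappa<9$, the sum is bounded and the braces are at most $Cd^{1/2}s^{1/4}$. If $\kappa\ge9$, the last summand is the largest, so the braces are at most $C\log(ed)\,d\,(s/d^2)^{g/2}$. In that case we also have $(d^2/s)^{\gamma-g}\le C$. Hence $\|\Delta_jv\|\le C\sqrt{\psi\ell}$ in both cases.

Finally, put $E_j=\|(\hat\Omega^{(j)}\Sigma-I)\theta\|=\|\Delta_j\Sigma\theta\|$. We have
$$\Sigma\theta-v=(\hat\Omega^{(j-1)})^{-1}(\hat\Omega^{(j-1)}\Sigma-I)\theta,$$
and therefore
$$E_j\le C\sqrt{\psi\ell}+Cd\epsilon\,E_{j-1},\qquad E_0\le Cd\epsilon.$$
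Since $(d\epsilon)^R\le n^{-1/2}\le\sqrt\psi$, it follows that $E_R\le C\sqrt{\psi\ell}$. ∎

### 5.4 Proof of Theorem 4.2

Condition on the first half of the data and on (8). The outputs, and their losses, are unaffected by sign changes of $\hat\theta$ and $\hat\eta$, apart from the signs of $\hat v_1$ and $\hat v_2$. So we may assume that $\hat\theta$ is close to $\theta$ and $\hat\eta$ is close to $\eta$. By Theorem 4.1 and $s\epsilon^2\le\psi\ell$,
$$\|\hat v_1-\Sigma_1\theta\|\le\|\hat\Omega_1^{-1}\|\,\|(\hat\Omega_1\Sigma_1-I)\hat\theta\|+W\|\hat\theta-\theta\|\le C\sqrt{\psi\ell}.$$
The same bound holds for $\hat v_2$. Bernstein's inequality gives $|\hat\lambda-\hat\theta^T\Sigma_{12}\hat\eta|\le C\epsilon$ with probability $1-O(p^{-2})$. Together with (8), this gives $|\hat\lambda-\lambda|\le C\epsilon\sqrt s$.

Both loadings have norm in $[\sqrt w,\sqrt W]$, and $\psi\ell\to0$. The three bounds follow. The running time follows from Remark 3.1 and Section 3.3. ∎

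## Appendix

## A Proofs of Technical Lemmas

**Proof of Lemma 5.1.** With probability $1-O(p^{-2})$, all entries of $S_0-\Sigma$ have magnitude at most $c_2w\epsilon$. The column $\omega_j$ of $\Omega$ is then feasible for CLIME, so the solution $b$ has $\|b\|_1\le1/w$. Hence $\|\Sigma b-e_j\|_\infty\le2c_2\epsilon$. Multiplying by $\Omega$ gives $\|b-\omega_j\|_\infty\le2c_2\epsilon/w$.

Symmetrization preserves this bound. After thresholding, the error in entry $(i,j)$ is at most $C(|\omega_{ij}|\wedge\epsilon)$. For $q_0=0$, these errors sum to at most $Cd\epsilon$ in each row. For $q_0>0$, they sum to at most $C\epsilon\sum_k\{1\wedge(d/k)^{1/q_0}\}\le Cd\epsilon$. ∎

**Proof of Lemma 5.2.** Condition on the earlier batches. The blocks of round $j$ are then fixed, and there are at most $p(5p)^h$ nonzero ones. For fixed unit vectors $x$ and $v$,
$$x^T(S_j\Omega v-v)=x^T(S_j-\Sigma)\Omega v$$
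is an average of independent centered variables with sub-exponential norm at most $C$.

The norm $\|z\|_{(h)}$ is at most twice the maximum of $x^Tz$ over a net of at most $(5p)^h$ unit vectors that are $h$-sparse. Also, $h\log p\le d^2\log p=o(n)$. Bernstein's inequality and a union bound therefore give (7) for $A=\Omega$, provided $c_1$ is large.

For (10) we use Theorem 1 of Raskutti et al. (2010). It states that the sample covariance $S$ of $n'$ observations from $N(0,\Sigma)$ satisfies, with probability at least $1-Ce^{-cn'}$,
$$\sqrt{r^TSr}\ge\tfrac14\|\Sigma^{1/2}r\|-9\sqrt{\max_i\Sigma_{ii}\,\frac{\log p}{n'}}\;\|r\|_1\qquad\text{for all } r.$$
Take $n'=\lfloor n/(R+1)\rfloor$ and use $\log p=o(n)$. ∎

**Proof of Lemma 5.3.** Since $\Omega$ is feasible, $\|\hat\Omega^{(j)}-\hat\Omega^{(0)}\|_{l_1}\le\|\Delta_0\|_{l_1}$. This proves the first claim.

For the second, normalize $\|v^{(l)}\|=1$, and put $K=2^ls$ and $r=\Delta_jv^{(l)}$. Both $\Omega$ and $\hat\Omega^{(j)}$ satisfy (7), so $\|S_jr\|_{(h)}\le2c_1\epsilon\sqrt h$. The coordinates of $S_jr$ outside its $h$ largest then have magnitude at most $2c_1\epsilon$. Thus
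$$r^TS_jr\le2c_1\epsilon\big(\sqrt h\,\|r\|+\|r\|_1\big).$$
Combining this with (10) gives
$$\|r\|^2\le C\big(\epsilon^2h+\epsilon\|r\|_1+\epsilon^2\|r\|_1^2\big).$$
The block has at most $K$ nonzero coordinates, so $\epsilon\|r\|_1\le C\epsilon^2d\sqrt K\le C$. Finally, $h\le K\le d\sqrt K$. ∎

## B Proof of Theorem 4.3

Put $\zeta=d/\sqrt n\le n^{-\delta/2}$, $a_-=W^{-1}+\zeta$ and $a_+=w^{-1}-\zeta$.

**Step 1: Constructing a base matrix.** We construct a matrix $\Omega_0=\Sigma_0^{-1}$ on an index set $V$, a subset $U\subset V$ of size $K\le d^2$ with $|V|\le2K$, and a nonnegative $s$-sparse unit vector $\theta_0$. They will have the following properties.

- **(B1)** $\Omega_0$ has constant diagonal $a$, nonpositive off-diagonal entries, and at most $D=O(1)$ nonzero entries per row. Also $\lambda_{\min}(\Omega_0)\ge a_-$ and $\|\Omega_0\|_{l_1}\le a_+$.
- **(B2)** $\|(\Sigma_0)_{UU}\|_{l_1}\le W$.
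- **(B3)** $(\Sigma_0\theta_0)_j\ge c(s/K)^{\gamma/2}K^{-1/2}$ for all $j\in U$.
- **(B4)** $d\sqrt K\,(s/K)^\gamma\ge cn\psi$.

We will use one general fact. If $aI-N$ is positive definite and $N$ is symmetric with nonnegative entries, then $\|N\|<a$ by the Perron–Frobenius theorem. The inverse is $\sum_{k\ge0}N^k/a^{k+1}$, so its entries are nonnegative and increase with those of $N$.

If $\kappa\le9$, take $V=U$ of size $K=s$, $\Omega_0=(wW)^{-1/2}I$ and $\theta_0=1_U/\sqrt s$. All four properties hold.

Now let $\kappa>9$. Let $u$ attain the minimum defining $\Phi(\gamma)$, and put $B=e^{4u}$. The first-order condition gives $1>\tanh u=\gamma\coth(\gamma u)\ge1/u$, so $B>e^4$. Define layer sizes by $k_0=s$ and $k_{l+1}=\lfloor Bk_l\rfloor$. Then $sB^l/2\le k_l\le sB^l$.

Let $H$ be the last index with $k_H\le d^2$. Let $V$ consist of layers $0,\dots,H$, and let $U$ be layer $H$. Then $d^2/B<K\le d^2$, which gives (B4).

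Identify the vertices $i$ of layer $l$ with the intervals $I_i$ of the partition of $[0,1]$ into $k_l$ equal parts. For $i$ in layer $l+1$ and $j$ in layer $l$, set
$$N_{ij}=N_{ji}=B^{-1/2}k_{l+1}\,|I_i\cap I_j|,$$
and let all other entries of $N$ be zero. Each vertex has at most $B+4$ neighbors. Its total weight is at most $B^{-1/2}$ toward the previous layer and at most $B^{1/2}$ toward the next. Hence $\|N\|_{l_1}\le2\cosh2u$. By Schur's test, each block between consecutive layers has spectral norm at most 1, so $\|N\|\le2$.

Define
$$\Omega_0=aI-bN,\qquad b=\frac{a_+-a_-}{4\cosh^2u},\qquad a=a_-+2b.$$
Then $a-2b=a_-$ and $a+2b\cosh2u=a_+$, which proves (B1).

Let $z_l$ be the normalized indicator of layer $l$, and take $\theta_0=z_0$. The span of $z_0,\dots,z_H$ is invariant under $\Omega_0$. In this basis, $\Omega_0$ acts as the tridiagonal matrix $J$ with diagonal $a$ and off-diagonal entries $-b\rho_l$, where $\rho_l=\sqrt{k_{l+1}/(Bk_l)}$. The rows of the nonnegative matrix $(\Sigma_0)_{UU}$ therefore sum to $(J^{-1})_{HH}\le W$. This proves (B2).

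On $U$, the vector $\Sigma_0\theta_0$ equals $(J^{-1})_{H0}K^{-1/2}$. By Cramer's rule,
$$(J^{-1})_{H0}=\frac{b^H\prod_{l<H}\rho_l}{\det J},\qquad\text{where}\quad\prod_{l<H}\rho_l=\sqrt{\frac{K}{sB^H}}\ge\frac1{\sqrt2}.$$
Let $J_0$ be the same tridiagonal matrix with every $\rho_l$ replaced by 1, and define $\phi>0$ by $\cosh\phi=a/(2b)$. Then
$$\det J_0=b^{H+1}\,\frac{\sinh((H+2)\phi)}{\sinh\phi}.$$
We have $\|J_0^{-1}\|\le W$ and $0\le1-\rho_l\le1/(Bk_l)$. Concavity of $\log\det$ thus gives
$$\log\det J-\log\det J_0\le\operatorname{tr}\{J_0^{-1}(J-J_0)\}\le2bW\sum_l(1-\rho_l)\le C.$$

Moreover, $\sinh^2(\phi/2)=\cosh^2u/(a_+/a_--1)$. Comparing this with (4) gives $\phi=2\gamma u+O(\zeta)$. Since $H\zeta\to0$,
$$(J^{-1})_{H0}\ge ce^{-H\phi}\ge cB^{-\gamma H/2}\ge c(s/K)^{\gamma/2}.$$
This proves (B3).

**Step 2: Constructing the parameter set.** Put
$$t=\lceil\sqrt K/4\rceil,\qquad m=\lfloor dK/(8t)\rfloor,\qquad\mu=c_0/\sqrt n,$$
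where $c_0\le1$ is a small constant. Then $t^2\le K$, $t\le d/2$ and $|V|+m\le3d^2\le p$. Extend $\Omega_0$ to dimension $p$ by $aI$, and label $m$ of the new vertices $1,\dots,m$.

Draw independent sets $T_1,\dots,T_m$. Each is empty with probability $1/2$, and is otherwise a uniform $t$-subset of $U$. Form $\Omega$ by setting $\omega_{ij}=\omega_{ji}=-\mu$ for $j\in T_i$.

Call a configuration *admissible* if every $j\in U$ lies in at most $d/2$ of the sets. In that case the perturbation has $l_1$ norm at most $\zeta$. Each row of $\Omega$ has at most $D+d/2\le d$ nonzero entries, and all but $D$ of them have magnitude $\mu\le\epsilon$. Hence $\Omega\in\mathcal G$ when $s_0\ge C_0$. For inadmissible configurations, the law of the data may be defined arbitrarily.

Let $\mathcal A_i$ be the event that every $j\in U$ lies in at most $d/2-1$ of the sets other than $T_i$. It is independent of $T_i$, and it implies admissibility. Each count is binomial with mean at most $d/16$. Chernoff's bound gives $P(\mathcal A_i)\ge1-d^2e^{-cd}\ge1/2$.

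Two bounds hold for every admissible configuration. First, by monotonicity of the inverse and (B3), every $t$-subset $T\subset U$ satisfies
$$\mu\,1_T^T\Sigma\theta_0\ge\nu,\qquad\text{where }\ \nu=c\mu t(s/K)^{\gamma/2}K^{-1/2}. \tag{11}$$
By (B4), $m\nu^2\ge c\psi$.

Second, the Schur complement formula gives $\Sigma_{VV}=(\Omega_0-F)^{-1}$, where $F=a^{-1}\mu^2\sum_i1_{T_i}1_{T_i}^T$. This matrix is supported on $U\times U$, and $\|F\|_{l_1}\le\zeta^2/a$. The identity $\Sigma_{UU}=(\Sigma_0)_{UU}+(\Sigma_0)_{UU}F_{UU}\Sigma_{UU}$ and (B2) yield
$$\|\Sigma_{UU}\|_{l_1}\le2W. \tag{12}$$

**Step 3: Bounding the $\chi^2$ divergence.** Fix $i$, and fix the other sets so that $\mathcal A_i$ holds. Write $\Omega_T=\Sigma_T^{-1}$ for the matrix with $T_i=T$, and $f_T$ for the density of $N(0,\Sigma_T)$. For $t$-subsets $T,T'$ put
$$x_{TT'}=a^{-1}\mu^2\,1_T^T\Sigma_\emptyset1_{T'}.$$
These numbers lie in $[0,\mu^2tW/a]$, so they tend to zero. A Gaussian integral and the Schur complement formula give
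$$\int\frac{f_Tf_{T'}}{f_\emptyset}=\Big\{\frac{\det\Omega_T\,\det\Omega_{T'}}{\det\Omega_\emptyset\,\det(\Omega_T+\Omega_{T'}-\Omega_\emptyset)}\Big\}^{1/2}=\Big\{\frac{(1-x_{TT})(1-x_{T'T'})}{1-x_{TT}-x_{T'T'}-2x_{TT'}}\Big\}^{1/2}.$$
The right side is at most $\exp(x_{TT}x_{T'T'}+2x_{TT'})$.

We have $nx_{TT}x_{T'T'}\le C\zeta^2\to0$. Also $2nx_{TT'}=\sum_{j\in T'}\xi_j$, where $\xi=2c_0^2a^{-1}(\Sigma_\emptyset)_{UU}1_T$. By (12), for small $c_0$,
$$0\le\xi_j\le4c_0^2W/a\le1,\qquad\sum_j\xi_j\le4c_0^2Wt/a.$$
Maclaurin's inequality, applied to the uniform subset $T'$, and $t^2\le K$ now give
$$\mathbb E_{T'}\prod_{j\in T'}e^{\xi_j}\le\Big(\frac1K\sum_je^{\xi_j}\Big)^t\le\exp\Big(\frac{2t}K\sum_j\xi_j\Big)\le\exp(8c_0^2W/a).$$

For small $c_0$, the $\chi^2$ divergence of the mixture $\mathbb E_Tf_T^{\otimes n}$ from $f_\emptyset^{\otimes n}$ is therefore at most $1/4$. The total variation distance is then also at most $1/4$. Consider any test of whether $T_i$ is empty, based on the data and the other sets. Under the joint law of the sets and the data,
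$$P(\mathcal A_i\text{ holds and the test errs})\ge\frac12\cdot\frac12\cdot\frac34=\frac3{16}. \tag{13}$$

**Step 4: The loadings.** Let $\sigma^2=\sqrt{wW}$ and $\bar\lambda=(\lambda_-+\lambda_+)/2$. Given $X\sim N(0,\Sigma)$ and independent standard Gaussian variables $Z_j$, set
$$Y_1=\sigma\bar\lambda\,\frac{\theta_0^TX}{\sqrt{\theta_0^T\Sigma_0\theta_0}}+\sigma\sqrt{1-\bar\lambda^2}\,Z_1,\qquad Y_j=\sigma Z_j\quad(j\ge2).$$
For admissible configurations, $\theta_0^T\Sigma\theta_0=\theta_0^T\Sigma_0\theta_0+o(1)$. The law of $(X,Y)$ thus belongs to $\mathcal F$, with $\theta\propto\theta_0$ and $\eta\propto e_1$. The conditional law of $Y$ given $X$ is the same for all configurations, so (13) also holds for tests that see $Y$.

Let $v=\Sigma\theta_0/\|\Sigma\theta_0\|$. Row $i$ of the identity $\Omega\Sigma\theta_0=\theta_0$ reads $a(\Sigma\theta_0)_i=\mu1_{T_i}^T\Sigma\theta_0$. Thus $v_i=0$ if $T_i$ is empty. Otherwise, (11) gives $v_i\ge\nu'$, where $\nu'=\nu/(aW)$.

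Given a unit-norm estimator $\hat v$, declare $T_i$ nonempty when $|\hat v_i|\ge\nu'/2$. Let $Q$ count the indices $i$ for which $\mathcal A_i$ holds and this test errs. By (13), $\mathbb EQ\ge3m/16$. Since $Q\le m$, we have $P(Q\ge m/16)\ge1/8$. On this event the configuration is admissible, and
$$L(\hat v,v)^2\ge\min_\pm\|\hat v\mp v\|^2\ge\sum_{i\le m}(|\hat v_i|-v_i)^2\ge\frac{m\nu'^2}{64}\ge c\psi.$$
This proves the first claim.

**Step 5: The adjustment term.** Put $r(\Omega)=(\hat\Omega\Sigma-I)\theta_0$. In the notation of Step 3, vertex $i$ is isolated in $\Omega_\emptyset$, so $e_i^T\Sigma_\emptyset\theta_0=0$. The identity $\Sigma_T-\Sigma_\emptyset=\Sigma_T(\Omega_\emptyset-\Omega_T)\Sigma_\emptyset$ then gives
$$r_i(\Omega_T)-r_i(\Omega_\emptyset)=(\hat\Omega\Sigma_T)_{ii}\;\mu\,1_T^T\Sigma_\emptyset\theta_0. \tag{14}$$
Declare $T_i$ nonempty when $|r_i(\Omega_\emptyset)|\ge\nu/4$. This test uses only the data and the other sets. If it errs, then by (11) and (14) the true matrix $\Omega$ satisfies
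$$|r_i(\Omega)|\ge\nu/4\qquad\text{or}\qquad(\hat\Omega\Sigma)_{ii}<1/2.$$

The second event implies $\|(\hat\Omega\Sigma-I)e_i\|^2\ge1/4\ge c\psi$. If it has probability at least $1/16$ for some admissible $\Omega$ and some $i$, the claim holds with $\theta=e_i$.

Otherwise, let $Q'$ count the indices $i$ for which $\mathcal A_i$ holds and $|r_i(\Omega)|\ge\nu/4$. By (13), $\mathbb EQ'\ge m/8$, so $P(Q'\ge m/16)\ge1/16$. On this event the configuration is admissible and $\|r(\Omega)\|^2\ge m\nu^2/256\ge c\psi$. The claim then holds with $\theta=\theta_0$. ∎

## C Proof of Theorem 4.4

Let $\sigma^2=\sqrt{wW}$. Multiply the first $n$ observations by $\sigma$, compute $\hat\Omega$, and put $A=\sigma^2\hat\Omega-I$. Let $a_j$ denote the nonzero columns of $A$, normalized to unit length. Let $S'$ be the sample covariance of the other $n$ observations. Reject the null hypothesis if
$$\max_j\|(S'-I)a_j\|_\infty>C_1\epsilon.$$
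Under either hypothesis, for large $C_1$, Bernstein's inequality shows that all these coordinates are within $C_1\epsilon$ of their conditional means with probability $1-o(1)$. The means vanish under the null, so the type I error is $o(1)$.

Under the alternative, put $z=1_T/\sqrt k$ and $\beta'=\beta/(1+\beta)$. The rescaled observations have precision matrix $\sigma^{-2}(I-\beta'zz^T)$. It belongs to $\mathcal G$, because $\beta\to0$, each row has at most $d$ nonzero entries, and the off-diagonal entries have magnitude at most $\epsilon$. With $M=\hat\Omega\Sigma-I$, we have
$$A=M-\beta'(z+Mz)z^T. \tag{15}$$

Let $\rho^2$ be the bound assumed in the theorem, with small constant $c$, and put $s'=s\wedge k$. Then $\rho\le2\sqrt{c\,ks'}\,\epsilon/\tau^2$. The vector $z$ is a sum of $\lceil k/s'\rceil$ vectors that are $s$-sparse and have norm at most $\sqrt{s'/k}$. By Markov's inequality, with probability at least $0.9$,
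$$\|Mz\|\le80\rho\sqrt{k/s'}\le\beta/4,\qquad\frac1k\sum_{j\in T}\|Me_j\|\le40\rho.$$
On this event, (15) gives $z^TAz\le-\beta/4$. Consequently,
$$\frac1k\sum_{j\in T}|z^TAe_j|\ge\frac{\beta}{4\sqrt k},\qquad\frac1k\sum_{j\in T}\|Ae_j\|\le40\rho+\frac{2\beta}{\sqrt k}.$$
Some $j\in T$ therefore satisfies $|z^Ta_j|\ge\beta/(160\rho\sqrt k+8\beta)$. For $i\in T$, the conditional mean of $((S'-I)a_j)_i$ has magnitude
$$\frac{\beta\,|z^Ta_j|}{\sqrt k}\ge\frac{\beta^2}{160\rho k+8\beta\sqrt k}\ge\frac{\epsilon}{320\sqrt c+8\tau/\sqrt k}.$$
This exceeds $2C_1\epsilon$ when $c$ and $\tau/\sqrt d$ are small. The test then rejects with probability at least $0.9-o(1)$. ∎
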